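# Budgeted Unknown Worker Recruitment: The Minimax Regret of Every Task Structure with Known Costs and K ≤ N/2

Claude

*Autonomous unpublished manuscript*

**Abstract**—In mobile crowdsensing, a platform pays workers of unknown quality to cover weighted tasks. Gao et al. modeled this as a combinatorial multi-armed bandit with $N$ workers, $L$ options per worker, $K$ recruits per round and a budget $B$, where each worker's qualities are i.i.d. over tasks and rounds. They stated a regret bound of order $NLK^3\ln B$. We show that the regret is governed by two numbers $W\le H\le N$ computed from the options, with $W=N/M$ for $M$ equally weighted tasks. Given known costs and an $\alpha$-approximation oracle, our algorithm has $\alpha$-regret
$$O\Big(H+\frac W\delta\ln\big(1+\delta\sqrt{V/W}\big)\Big)\le O\big(H+\sqrt{WV}\big),$$
where $V$ is the benchmark reward, $\delta$ is the relative gap, and the constants are absolute. We obtain $\alpha=1-1/e$ in polynomial time. For $\alpha=1$, $K\le N/2$ and $V\ge1$, we prove that every task structure has minimax regret $\Theta(\min\{V,H+\sqrt{WV}\})$, in the worst case over costs and qualities. The gap-dependent form is also tight there when all options have equal weight and $\delta\le1/40$. Finally, we extend the upper bound, with additional terms, to unknown i.i.d. costs.

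**Index Terms**—Heterogeneous crowdsensing, combinatorial multi-armed bandits, worker recruitment, budget, minimax regret.

## 1 Introduction

Mobile crowdsensing lets a requester collect data, such as traffic photos, by hiring people who carry sensing devices. Workers reach different locations, charge different prices and deliver different qualities. The platform discovers a worker's quality only by paying for it, so learning and data collection draw on one budget.

Gao et al. [1] formulated this problem as a combinatorial multi-armed bandit (CMAB). Each of $N$ workers offers $L$ options, an option being a set of tasks with a cost. In every round the platform picks one option from each of $K$ workers, and each task earns the best quality among the workers covering it. The main theorem of [1] bounds the approximation regret of a greedy upper confidence bound (UCB) algorithm by order $NLK^3\ln B$. The hidden factor contains the inverse squares of a gap and of the smallest cost. No lower bound or gap-free bound is given.

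General CMAB results do not settle the problem. For one task and equal costs it becomes best-of-$K$ selection. There, over $T$ rounds, Hu and Ghuge [2] recently obtained regret $O(\sqrt{NT}\ln^{3/2}(2NT))$. Such results do not cover heterogeneous costs. They also do not use the fact that a worker who covers many tasks reveals many samples of one distribution.

Two quantities capture the task structure. The first, $H$, sums over workers the largest weight of an option. It is the price of trying everyone once. The second, $W$, sums over workers the largest weight *per task* of an option. It is the price of one more sample from everyone. If all options contain $m$ tasks, then $W=H/m$.

Our contributions are listed below. All of them assume, as [1] does, that a worker's qualities are i.i.d. over tasks and rounds.

- For known costs and any $\alpha$-approximation oracle, we achieve $\alpha$-regret $O(H+\frac W\delta\ln(1+\delta\sqrt{V/W}))$, where $V$ is the benchmark reward and $\delta$ the relative gap (Theorem 1). The algorithm knows neither $V$ nor $\delta$. There is no further dependence on $K$, $L$ or the costs. The bound holds for the mean-based benchmark of [1] and, for independent workers, for the stronger expected-maximum benchmark.
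- With an exact oracle, this lowers the coefficient of $\ln B$ in [1] by a factor of order at least $LK^4/\max_jw_j$, where $w_j$ are the task weights. For best-of-$K$ selection it gives $O(\sqrt{NT})$.
- We give a polynomial-time oracle with $\alpha=1-1/e$. The resulting algorithm has $\frac12$-regret $O(H)$ for every budget (Corollary 1).
- For unknown i.i.d. costs we prove the same bound plus terms for learning the costs (Theorem 2).
- For $\alpha=1$, $K\le N/2$ and $V\ge1$, we prove a matching gap-free lower bound for every task structure, under worst-case known costs. If all options have equal weight and $\delta\le1/40$, the gap-dependent bound is matched too (Theorem 3).

Section 2 defines the problem. Sections 3 and 4 treat known and unknown costs, and Section 5 proves the lower bounds. Section 6 discusses earlier work and Section 7 concludes.

## 2 System Model & Problem

### 2.1 System Overview

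There are $N$ workers and $M$ tasks. Task $j$ has weight $w_j>0$, and the weights sum to one. Each worker has $L$ options. Option $p$ has an owner $i(p)$, a nonempty task set $\mathcal M_p$ and a cost $c_p\in(0,1]$. We call the weights and task sets the *task structure*.

A *team* $S$ consists of $K$ options with distinct owners, and costs $c(S)=\sum_{p\in S}c_p$. In round $t$ the platform recruits a team $S_t$ and observes the quality $q^t_{i(p),j}$ for all $p\in S_t$ and $j\in\mathcal M_p$. It earns
$$U_t=\sum_jw_j\max\{q^t_{i(p),j}:p\in S_t,\ j\in\mathcal M_p\},$$
where an empty maximum is zero. Total spending may not exceed the known budget $B$.

### 2.2 Model

The qualities of worker $i$ are i.i.d. with an unknown distribution on $[0,1]$ of mean $q_i$. Different rounds are independent. We treat two definitions of the value of a team, both of the form $u(S)=u(S;a)$ with
$$u(S;a)=\sum_jw_j\int_0^1\phi\Big(\big(a_{i(p)}(x)\big)_{p\in S:\,j\in\mathcal M_p}\Big)\,dx.\tag{1}$$

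- **Mean version.** Here $\phi=\max$ and $a_i(x)=q_i$. This is the benchmark of [1]. Different workers may be dependent within a round.
- **Distribution version.** Here workers are independent, $\phi(a)=1-\prod_i(1-a_i)$ and $a_i(x)=\mathbb P(q^t_{i,j}>x)$. Then $u(S)$ is the true expected reward of $S$.

In both versions $\mathbb E[U_t\mid\text{past}]\ge u(S_t)$. An observed quality $q$ gives a *sample at level $x$*, equal to $q$ in the mean version and $\mathbb I\{q>x\}$ in the distribution version. This sample lies in $[0,1]$ and has mean $a_i(x)$.

Let $m_p=|\mathcal M_p|$ and $h_p=\sum_{j\in\mathcal M_p}w_j$. Define
$$H_i=\max_{p:\,i(p)=i}h_p,\qquad W_i=\max_{p:\,i(p)=i}\frac{h_p}{m_p},\qquad H=\sum_iH_i,\qquad W=\sum_iW_i.$$
Then $W\le H\le N$ and $W\le N\max_jw_j$.

### 2.3 Problem

Let $S^*$ maximize $u(S)/c(S)$, and call the maximum $\rho^*$. Every feasible sequence of teams satisfies $\sum_tu(S_t)\le\rho^*B$. For $\alpha\in(0,1]$ put $\rho=\alpha\rho^*$ and $V=\rho B$. We wish to minimize
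$$R_\alpha=V-\mathbb E\sum_tU_t,$$
which is at least the $\alpha$-approximation regret of [1].

A team is *bad* if $u(S)<\rho c(S)$. Its *relative gap* is then $g(S)=1-u(S)/(\rho c(S))\in(0,1]$. Let $\delta_i$ be the smallest gap of a bad team containing worker $i$, or $1$ if there is none, and let $\delta=\min_i\delta_i$.

Our bounds use $\Psi(\delta,z)=\delta^{-1}\ln(1+\delta\sqrt z)$. This function is nonincreasing in $\delta$, and for $\delta\le1$,
$$\max\big\{\ln(1+\sqrt z),\ (\ln2)\min\{\sqrt z,1/\delta\}\big\}\le\Psi(\delta,z)\le\sqrt z.\tag{2}$$
In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

**TABLE 1: Main notation.**

| Symbol | Meaning |
|---|---|
| $m_p,\ h_p,\ c_p$ | size, weight and cost of option $p$ |
| $H,\ W$ | parameters of the task structure |
| $\rho,\ V$ | benchmark ratio and benchmark reward |
| $\delta_i,\ \delta$ | relative gaps |
| $n_i$ | number of qualities observed from worker $i$ |
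| $a_i,\ \widehat a_i$ | true and UCB-based profiles of worker $i$ |
| $\lambda$ | target ratio of a phase |

## 3 Algorithm Design

### 3.1 Basic Solution

The right confidence level depends on $V/W$, which is unknown. We therefore work in phases, each with a target ratio $\lambda$. The target is halved when the optimistic estimates no longer support it. In phase $\lambda$ put
$$d=\lceil\log_4(\lambda B/W)\rceil,\qquad\beta_k=4(d-k+1)\quad(0\le k\le d).$$

**UCB-based profile.** Suppose worker $i$ has given $n$ samples at level $x$, with sum $\Sigma_n$. Define
$$\widehat a_i(x)=\min\Big\{1,\ \min_{0\le k\le d}\frac{(1+2^{-k})\Sigma_n+2^k\beta_k}{n}\Big\},\tag{3}$$
with value $1$ when $n=0$. Term $k$ is a confidence bound of relative accuracy $2^{-k}$.

**Screening.** Put $b_i=\min\{1,\beta_0/n_i\}$, with $b_i=1$ when $n_i=0$. Each phase begins by recruiting teams whose uncertainty is large compared with their cost, until
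$$\sum_{p\in S}h_pb_{i(p)}\le\lambda c(S)\quad\text{for every team }S.\tag{4}$$
This inequality lets us charge the small errors of all $K$ workers to the cost of the team, without a factor depending on $K$.

**Oracle.** An *$\alpha$-oracle* takes the profiles $\widehat a$ and the costs. It returns a team whose ratio $u(S;\widehat a)/c(S)$ is at least $\alpha$ times the maximum.

The greedy rule of [1] is not such an oracle for any constant $\alpha$, although a factor $1/2$ is asserted there. Take $K=2$, two equally weighted tasks and all qualities equal to $1$. Two workers cover task 1 at cost $\eta$, and a third covers task 2 at cost $1$. The greedy team contains the third worker and has ratio $1/(1+\eta)$, while the two cheap workers have ratio $1/(4\eta)$. Lemma 1 supplies a replacement.

### 3.2 Detailed Algorithm

To *recruit* a team means to terminate if it is unaffordable, and otherwise to pay, observe its qualities and update all counts.

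**Algorithm 1: Screen-Then-Recruit**

1. Set $\lambda=1/\min_pc_p$ and $n_i=0$ for all $i$.
2. If $\lambda B<W$, terminate. Otherwise compute $d$ and $\beta_0,\dots,\beta_d$.
3. *Screening rounds.* While some team violates (4), recruit such a team.
4. *UCB rounds.* Compute $\widehat a$ and obtain a team $S$ from the oracle. If $u(S;\widehat a)\ge\lambda c(S)$, recruit $S$ and repeat this step.
5. Halve $\lambda$, keep all samples, and go to step 2.

To test (4), take for each worker the option maximizing $h_pb_i-\lambda c_p$, and add the $K$ largest of these values. The number of phases is logarithmic in $B/(W\min_pc_p)$. With the following oracle, the running time is polynomial in the input size and the number of rounds.

**Lemma 1.** In both versions there is a deterministic polynomial-time $(1-1/e)$-oracle.

*Proof:* In the distribution version each $\widehat a_i$ is a step function with jumps at observed qualities. The mean version reduces to this form by replacing the constant $\widehat a_i$ with the profile $\mathbb I\{x<\widehat a_i\}$. So we can write
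$$u(S;\widehat a)=\sum_rv_r\Big(1-\prod_{p\in S}(1-a_{pr})\Big),$$
where $r$ ranges over polynomially many pairs of a task and an interval, $v_r\ge0$ and $a_{pr}\in[0,1]$.

Let $Q=\{y\ge0:\sum_py_p=K,\ \sum_{p:i(p)=i}y_p\le1\ \forall i\}$, and let
$$\Lambda=\max_{y\in Q}\frac{\sum_rv_r\min\{1,\sum_pa_{pr}y_p\}}{\sum_pc_py_p}.$$
Introducing a variable for each minimum and scaling the denominator to one turns this into a linear program. No team has ratio above $\Lambda$. Define
$$\Phi(y)=\sum_rv_r\Big(1-\prod_p(1-a_{pr}y_p)\Big)-(1-1/e)\Lambda\sum_pc_py_p.$$
Since $1-z\le e^{-z}$ and $1-e^{-z}\ge(1-1/e)\min\{1,z\}$, the maximizer satisfies $\Phi(y)\ge0$.

The function $\Phi$ is convex along any line that transfers mass between two coordinates. Hence one end of the feasible segment is at least as good as the current point. Make such transfers first within each worker, until every worker has at most one positive coordinate. If a fractional coordinate remains, there are two, because the sum is $K$. Transfer between them until one is integral, and repeat. After at most $NL$ transfers we have a team with $\Phi\ge0$, whose ratio is at least $(1-1/e)\Lambda$. ■

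With $L=1$, equal costs and unit qualities, the oracle problem is maximum coverage. So no larger constant is achievable in polynomial time unless P = NP [3].

### 3.3 Performance Analysis

We begin with three elementary facts.

*Concentration.* Let $X_1,X_2,\dots\in[0,1]$ be adapted, with partial sums $\Sigma_n$. Let $A_n$ be the sum of their first $n$ conditional means. Since $e^{\theta X}\le1+(e^\theta-1)X$, the process
$$\exp\big(\theta\Sigma_n-(e^\theta-1)A_n\big)\tag{5}$$
is a nonnegative supermartingale for every real $\theta$. By Ville's inequality, it ever reaches $e^y$ with probability at most $e^{-y}$. Take $\theta=\pm2^{-k}$, and use $e^z-1\le z(1+z)$ and $1-e^{-z}\ge z/(1+z)$ on $[0,1]$. It follows that each of
$$Y_k^+=\sup_{n\ge0}2^{-k}\big(\Sigma_n-(1+2^{-k})A_n\big),\qquad Y_k^-=\sup_{n\ge0}2^{-k-1}\big(A_n-(1+2^{-k})\Sigma_n\big)\tag{6}$$
is nonnegative and satisfies $\mathbb P(Y>y)\le e^{-y}$. In particular $\mathbb EY\le1$ and $\mathbb EY^2\le2$.

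We apply this to the samples of one worker at one level, continued by fresh draws after termination. They are i.i.d., because each team is chosen before its qualities are drawn.

*Counting.* For every worker $i$ and every $\nu\ge0$,
$$\text{the options of $i$ chosen while }n_i<\nu\text{ have total weight at most }H_i+W_i\nu.\tag{7}$$
Indeed, the last of them has weight at most $H_i$. The others contain at most $\nu$ tasks in total, and $h_p\le W_im_p$.

*Geometric sums.* The sequence $2^k\beta_k$ is nondecreasing on $0\le k\le d$, and
$$\sum_{s=0}^k2^s\beta_s\le16\cdot2^k(d-k+1).\tag{8}$$

The next lemma contains all that the regret analysis needs about $\phi$.

**Lemma 2.** Let $a,a'$ be vectors with entries in $[0,1]$.

(a) If $a'_i\le(1+\theta)a_i+e_i$ with $\theta,e_i\ge0$, then $\phi(a')\le(1+\theta)\phi(a)+\sum_ie_i$.

(b) There are $\pi_i\ge0$, depending only on $a$ and summing to $\phi(a)$, with the following property. If $a_i'\ge(1-z_i)a_i$ with $z_i\in[0,1]$, then $\phi(a')\ge\sum_i\pi_i(1-z_i)$.

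*Proof:* For $\phi=\max$, part (a) is immediate, and in (b) we put all the mass on a largest coordinate.

The other $\phi$ is monotone, is 1-Lipschitz in each coordinate, and equals $\sum_ia_i\prod_{k<i}(1-a_k)$. Let $\pi_i$ be the $i$-th term. Replacing each $a_i$ by $\min\{1,(1+\theta)a_i\}$ multiplies each term by at most $1+\theta$. With monotonicity and the Lipschitz property, this gives (a). Replacing each $a_i$ by $(1-z_i)a_i$ leaves the $i$-th term at least $(1-z_i)\pi_i$, which gives (b). ■

We now bound the underestimation of the best team, the cost of screening, and the overestimation of recruited teams.

**Lemma 3.** For each phase $\lambda$ there is a random variable $Z_\lambda\in[0,1]$ with $\mathbb EZ_\lambda^2\le3\cdot4^{-d}$, such that $u(S^*;\widehat a)\ge(1-Z_\lambda)u(S^*)$ throughout the phase.

*Proof:* Fix $i$ and $x$, write $a=a_i(x)$, and let $\widehat a(n)$ be the value of (3) after $n$ samples. Put $Z=Z_i(x)=\sup_n(1-\widehat a(n)/a)_+$, with $Z=0$ if $a=0$.

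Suppose $Y_s^-\le\beta_s/2$ for all $s\le k$. Then the terms $s\le k$ of (3) are at least $a$ for every $n$. Each later term is at least $(\Sigma_n+2^k\beta_k)/n\ge a/(1+2^{-k})$. So $Z\le2^{-k}$. By (6),
$$\mathbb P(Z>2^{-k})\le\sum_{s\le k}e^{-2(d-s+1)}\le7^{k-d}/6.$$
Consequently
$$\mathbb EZ^2\le4^{-d}+\sum_{k=1}^d4^{1-k}\,7^{k-d}/6\le3\cdot4^{-d}.\tag{9}$$

Apply Lemma 2(b) inside (1). The claimed inequality holds with $Z_\lambda$ an average of the $Z_i(x)$ under deterministic weights, or with $Z_\lambda=0$ if $u(S^*)=0$. Jensen's inequality transfers (9) to $Z_\lambda$. ■

**Lemma 4.** The screening rounds of phase $\lambda$ satisfy $\lambda\sum_tc(S_t)\le2H+32W(d+1)$.

*Proof:* Let $b_i^0$ be the value of $b_i$ at the start of the phase. Every team satisfies $\sum_{p\in S}h_pb^0_{i(p)}\le2\lambda c(S)$. In the first phase this holds because $h_p\le1\le\lambda c_p$. Later it follows from (4) for the previous phase, since $\beta_0$ has not increased and the counts have not decreased.

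In a screening round, the workers with $b_i\le b_i^0/4$ therefore contribute at most $\lambda c(S_t)/2$ to the left side of (4). The others have $n_i<4\beta_0/b_i^0$ and $b_i\le b_i^0$. Since $S_t$ violates (4),
$$\frac{\lambda c(S_t)}2\le\sum_{p\in S_t}h_pb^0_{i(p)}\,\mathbb I\{n_{i(p)}<4\beta_0/b^0_{i(p)}\}.$$
Sum over rounds. By (7), worker $i$ contributes at most $H_i+4W_i\beta_0$, and $\beta_0=4(d+1)$. ■

**Lemma 5.** Fix a phase $\lambda$ and integers $0\le k_i\le d$. Put $\theta_t=4\max_{p\in S_t}2^{-k_{i(p)}}$. There are random variables $\xi_t\ge0$, one for each UCB round of the phase, such that
$$u(S_t;\widehat a)\le(1+\theta_t)u(S_t)+\theta_t\lambda c(S_t)+\xi_t,\tag{10}$$
$$\mathbb E\sum_t\xi_t\le H+192\sum_iW_i\,2^{k_i}(d-k_i+1).\tag{11}$$

*Proof:* Freeze each $b_i$ at its value when screening ends, so that (4) holds. Fix $i$ and $x$. Write $a=a_i(x)$, $v=a+b_i>0$, $k=k_i$ and $G_s=\beta_s+2Y_s^+$. By (3) and (6),
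$$\widehat a(n)-a\le3\cdot2^{-s}a+2^sG_s/n\qquad(n\ge1,\ 0\le s\le d).$$
This has two consequences.

- If $n\ge\nu_s:=4^sG_s/v$, then $\widehat a(n)-a\le4\cdot2^{-s}v$.
- Every count $n$ occurring after screening has $\min\{1,\beta_0/n\}\le b_i$. Hence $\widehat a(n)-a\le3a+\min\{1,G_0/n\}\le3vG_0/\beta_0$.

Define the excess $e_{i,x}(n)=(\widehat a(n)-a-4\cdot2^{-k}v)_+\le1$. It vanishes for $n\ge\nu_k$. For any other count occurring after screening, consider the least $s$ with $n<\nu_s$. The two consequences give
$$e_{i,x}(n)\le\Gamma(n):=\frac{3vG_0}{\beta_0}\,\mathbb I\{n<\nu_0\}+\sum_{s=1}^k8\cdot2^{-s}v\,\mathbb I\{n<\nu_s\}.$$

For each $y\in(0,1)$, the set $\{n\ge0:\Gamma(n)>y\}$ is an interval $[0,\nu(y))$. Apply (7) to it and integrate over $y$. Summing over the UCB rounds in which $i$ is chosen, with option $p_t$ and count $n_t$, we get
$$\sum_th_{p_t}e_{i,x}(n_t)\le H_i+W_i\int_0^\infty\Gamma(n)\,dn=H_i+W_i\Big(\frac{3G_0^2}{\beta_0}+8\sum_{s=1}^k2^sG_s\Big).$$
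The history-dependent quantity $v$ has cancelled. Since $\beta_s\ge4$, we have $\mathbb EG_s\le1.5\beta_s$ and $\mathbb EG_0^2\le2.5\beta_0^2$. By (8), the bracket has expectation at most $192\cdot2^k(d-k+1)$.

Put $\xi_t=\sum_{p\in S_t}h_p\int_0^1e_{i(p),x}(n_{i(p)})\,dx$. Then (11) holds. Each worker in $S_t$ satisfies
$$\widehat a_i(x)\le(1+\theta_t)a_i(x)+\theta_tb_i+e_{i,x}(n_i).$$
Lemma 2(a) and (4) now give (10). ■

**Theorem 1.** Let the costs be known. In either version, Algorithm 1 with an $\alpha$-oracle satisfies
$$R_\alpha=O\Big(H+\min\Big\{\sqrt{WV},\frac W\delta\Big\}+\sum_iW_i\,\Psi(\delta_i,V/W)\Big).$$
In particular,
$$R_\alpha=O\Big(H+\frac W\delta\ln\big(1+\delta\sqrt{V/W}\big)\Big)\quad\text{and}\quad R_\alpha=O\big(\min\{V,H+\sqrt{WV}\}\big).$$

*Proof:* The last two bounds follow from the first, from (2), and from $R_\alpha\le V$. If $V\le2^{10}W$, then $R_\alpha\le2^{10}H$. So assume $V>2^{10}W$.

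The initial target is at least $\rho$. Hence the halving sequence contains a unique $\lambda^\circ\in(\rho/4,\rho/2]$. In a phase $\lambda=2^r\lambda^\circ$ with $r\ge0$, we have
$$d\ge5,\qquad4^{-d}\le4W/V,\qquad d\le\log_4(V/W)+r+1.$$
It follows that
$$\sum_{\lambda\ge\lambda^\circ}\frac\rho\lambda\big(H+W(d+1)\big)=O\big(H+W\ln(V/W)\big).\tag{12}$$
By (2), this is within the claimed bound.

*Step 1: termination.* By Lemma 3, every oracle output $S$ in phase $\lambda$ satisfies
$$u(S;\widehat a)\ge(1-Z_\lambda)\rho\,c(S).\tag{13}$$
Let $\mathcal E$ be the event that phase $\lambda^\circ$ reaches step 5 of the algorithm. By (13) this requires $Z_{\lambda^\circ}>1/2$, so $\mathbb P(\mathcal E)\le48W/V$.

Outside $\mathcal E$, the algorithm stops at an unaffordable team $S$ in a phase $\lambda\ge\lambda^\circ$. Both selection tests imply $\lambda c(S)\le\sum_{p\in S}h_p\le H$. The unspent budget is thus at most $4H/\rho$. Writing $c_t=c(S_t)$ and $g_t=g(S_t)$, we obtain
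$$R_\alpha\le48W+4H+\mathbb E\sum_tg_t\rho c_t,\tag{14}$$
where the sum is over rounds with a bad team in phases $\lambda\ge\lambda^\circ$. We split these rounds into three groups.

*Step 2: screening rounds.* By Lemma 4, they contribute at most a constant times (12).

*Step 3: UCB rounds with $\lambda>8\rho$.* Apply Lemma 5 with all $k_i=4$. For a bad team,
$$\lambda c_t\le u(S_t;\widehat a)\le\tfrac54\rho c_t+\tfrac14\lambda c_t+\xi_t.$$
Hence $\rho c_t\le2(\rho/\lambda)\xi_t$. By (11), these rounds also contribute at most a constant times (12).

*Step 4: UCB rounds with $\rho/4<\lambda\le8\rho$.* There are at most five such phases. Fix one, and apply Lemma 5 with $k_i=\min\{d,\lceil\log_2(160/\delta_i)\rceil\}$. For a bad team, (10) and (13) give
$$g_t\rho c_t\le(Z_\lambda+9\theta_t)\rho c_t+\xi_t.$$
Every worker in $S_t$ has $\delta_i\le g_t$, so $9\theta_t\le36\cdot2^{-d}+g_t/4$. Put $Z'=\min\{1,Z_\lambda+36\cdot2^{-d}\}$. Using $\delta\le g_t\le1$, we get
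$$g_t\rho c_t\le2Z'\,\mathbb I\{Z'>\delta/4\}\,\rho c_t+2\xi_t.\tag{15}$$

For the first term, note that $\sum_t\rho c_t\le V$, that $\mathbb EZ'^2=O(W/V)$, and that
$$\mathbb E\big[Z'\,\mathbb I\{Z'>\delta/4\}\big]\le\min\big\{\sqrt{\mathbb EZ'^2},\ 4\,\mathbb EZ'^2/\delta\big\}.\tag{16}$$
So this term contributes $O(\min\{\sqrt{WV},W/\delta\})$.

For the second term, let $y=2^{k_i}\le320/\delta_i$, and note that $2^d\le6\sqrt{V/W}$. The function $y\ln(1+2^d/y)$ increases in $y$, so
$$2^{k_i}(d-k_i+1)=y\log_2(2^{d+1}/y)\le3y\ln(1+2^d/y)\le960\,\Psi(\delta_i,V/W).\tag{17}$$
By (11), this term contributes $O(H+\sum_iW_i\Psi(\delta_i,V/W))$. Substituting the three groups into (14) proves the theorem. ■

**Corollary 1.** For known costs, a polynomial-time algorithm attains Theorem 1 with $\alpha=1-1/e$. The same algorithm has $R_{1/2}=O(H)\le O(N)$ for every budget.

*Proof:* Use Lemma 1. With $V=(1-1/e)\rho^*B$, we have $R_{1/2}\le R_{1-1/e}-V/5\le O(H+\sqrt{WV})-V/5$. This is at most $O(H+W)=O(H)$. ■

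**Comparison with [1].** The proof in [1] needs its gap $\Delta_{\min}$ to be positive, which means that its comparator has the best ratio. It also takes the selected team to score at least as well as that comparator. The corresponding case here is $\alpha=1$, with $\delta=\Delta_{\min}/\rho^*$.

The coefficient of $\ln B$ in [1, Theorem 1] is then at least $4NLK^3\rho^*/(\Delta_{\min}c_{\min})^2$, where $c_{\min}=\min_pc_p$. Ours is $O(W\rho^*/\Delta_{\min})$. Since $\Delta_{\min}\le\rho^*\le1/(Kc_{\min})$, the improvement is a factor $\Omega(LK^4/\max_jw_j)$. For equal weights this is $\Omega(LK^4M)$.

## 4 Unknown Quality and Cost

### 4.1 Problem Description

As in [1], option $p$ now costs $\varepsilon^t_{i(p)}f_p$ in round $t$, where $f_p\in(0,1]$ is known. The parameters $\varepsilon_i^t\in[\varepsilon_{\min},1]$ are i.i.d. over rounds with unknown mean $\varepsilon_i$, and $\varepsilon_{\min}>0$ is known. Different rounds remain independent. The platform proposes a team and sees its members' parameters. The process ends if it cannot pay.

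We define $\rho$, $V$ and $\delta$ from the mean costs $c_p=\varepsilon_{i(p)}f_p$. We also put $F=\sum_i\max_{p:i(p)=i}f_p\le N$.

### 4.2 Basic Solution

Let $d'=\max\{0,\lceil\log_4(B/F)\rceil\}$ and $\beta'_k=4(d'-k+1)$. Suppose worker $i$ has revealed $n$ cost parameters, with partial sums $\Sigma_1,\dots,\Sigma_n$. Define
$$\underline\varepsilon_i(n)=\max\Big\{\varepsilon_{\min},\ \max_{1\le n'\le n,\ 0\le k\le d'}\frac{\Sigma_{n'}-2^k\beta_k'}{(1+2^{-k})n'}\Big\}.\tag{18}$$

**Algorithm 2** is Algorithm 1 with the current estimates $\underline c_p=\underline\varepsilon_{i(p)}f_p$ used in the initialization, both tests and the oracle. Payments use the realized costs. We write $\underline c_t$ for the estimated cost of $S_t$ when it is proposed, and $c_t$ for its mean cost.

### 4.3 Performance Analysis

**Lemma 6.** (a) There is a random variable $Z^c\ge0$ with $\mathbb E(Z^c)^2\le4\cdot4^{-d'}$, such that $\underline c(S^*)\le(1+Z^c)c(S^*)$ at all times.

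(b) For each $0\le k\le d'$ there are random variables $\xi'_{t,k}\ge0$ with
$$(1-3\cdot2^{-k})c_t\le\underline c_t+\xi'_{t,k},\qquad\mathbb E\sum_t\xi'_{t,k}\le288F\,2^k(d'-k+1).$$

*Proof:* Fix a worker and drop its index. Apply (5) and (6) to its cost parameters.

(a) Let $Z=\sup_n(\underline\varepsilon(n)/\varepsilon-1)_+$. Suppose $Y_s^+\le\beta_s'$ for all $s\le k$. Then the terms $s\le k$ of (18) are at most $\varepsilon$, and later terms are at most $(1+2^{-k})\varepsilon$. As in (9), this gives $\mathbb E\min\{1,Z\}^2\le3\cdot4^{-d'}$.

For $y\ge1$, the event $Z>y$ implies $\Sigma_n>(1+y)n\varepsilon+\beta_0'$ for some $n$. By (5) with $\theta=\ln(1+y)$, it has probability at most $(1+y)^{-\beta_0'}$. The rest of the second moment is therefore at most
$$\int_1^\infty2y(1+y)^{-\beta_0'}\,dy\le2^{2-\beta_0'}\le4^{-d'}.$$
Let $Z^c$ be the average of these variables over $S^*$, with weights $c_p/c(S^*)$, and apply Jensen's inequality.

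(b) Put $G'_s=\beta_s'+2Y_s^-$. For $n\ge1$, (6) gives $\underline\varepsilon(n)\ge(1-2\cdot2^{-s})\varepsilon-2^sG_s'/n$. So $\varepsilon-\underline\varepsilon(n)\le3\cdot2^{-s}\varepsilon$ whenever $n\ge\nu'_s:=4^sG_s'/\varepsilon$. For $s=0$ this bound holds for all $n$. Hence
$$\big((1-3\cdot2^{-k})\varepsilon-\underline\varepsilon(n)\big)_+\le\sum_{s=1}^k6\cdot2^{-s}\varepsilon\,\mathbb I\{n<\nu_s'\}.$$
Since $\nu_s'\ge1$, the sum over all $n\ge0$ is at most $12\sum_{s\le k}2^sG_s'$. By (8), its expectation is at most $288\cdot2^k(d'-k+1)$.

Let $\xi'_{t,k}$ be the sum of the left sides over $p\in S_t$, weighted by $f_p$. A worker is proposed at most once with each count $n$, so the claim follows. ■

**Theorem 2.** In either version, with the cost model of Section 4.1, Algorithm 2 with an $\alpha$-oracle satisfies
$$R_\alpha=O\big(H+\rho F+W\Psi(\delta,V/W)+\rho F\,\Psi(\delta,B/F)\big)\le O\big(H+\rho F+\sqrt{(W+\rho F)V}\big).$$

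*Proof:* We may assume $V>2^{10}W$ and $B>2^{10}F$, since otherwise $R_\alpha\le V$ suffices. Define $\lambda^\circ$ and $\mathcal E$ as before. Count the final unpaid proposal as a round, whose qualities are drawn but not collected.

Estimated costs never decrease, so (4) remains true once established. Also, (7) does not require its last round to be paid. Thus Lemmas 4 and 5 hold with $\underline c_t$ in place of $c(S_t)$. By Lemmas 3 and 6(a), oracle outputs satisfy
$$u(S;\widehat a)\ge(1-\zeta)\rho\,\underline c(S),\qquad\zeta=Z_\lambda+Z^c.\tag{19}$$
For $\lambda\ge\lambda^\circ$ we have $\mathbb E\zeta^2=O((W+\rho F)/V)$. In particular $V\,\mathbb P(\mathcal E)=O(W+\rho F)$.

Outside $\mathcal E$, the realized costs of the proposals in phases $\lambda\ge\lambda^\circ$ sum to more than $B$. Each proposal is determined by the past, so this sum has the same expectation as the sum of their mean costs. The unpaid round has reward at most $H$. Therefore
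$$R_\alpha\le O(H+\rho F)+\mathbb E\sum_tg_t\rho c_t,$$
with the sum over bad proposals in those phases.

*Screening rounds.* Lemma 6(b) with $k=3$ gives $c_t\le2\underline c_t+2\xi'_{t,3}$. By Lemma 4 and (12), these rounds contribute $O(H+W\ln(V/W)+\rho F\ln(B/F))$.

*UCB rounds with $\lambda>8\rho$.* Lemma 5 with all $k_i=4$ gives $\frac34\lambda\underline c_t\le\frac54\rho c_t+\xi_t$. Combining this with $c_t\le2\underline c_t+2\xi'_{t,3}$ yields $c_t\le6\xi_t/\lambda+4\xi'_{t,3}$. These rounds obey the same bound as the screening rounds.

*UCB rounds with $\rho/4<\lambda\le8\rho$.* Let $\ell=\lceil\log_2(160/\delta)\rceil$, $k=\min\{d,\ell\}$ and $k'=\min\{d',\ell\}$. Put $\theta=4\cdot2^{-k}$ and $\theta'=3\cdot2^{-k'}$. Lemma 5 with all $k_i=k$, together with (19), gives
$$(1-\zeta-8\theta)_+\,\rho\,\underline c_t\le(1+\theta)u(S_t)+\xi_t.$$
Substituting $\underline c_t\ge(1-\theta')c_t-\xi'_{t,k'}$, we get
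$$g_t\rho c_t\le(\zeta+9\theta+\theta')\rho c_t+\xi_t+\rho\xi'_{t,k'}.$$
Since $39\cdot2^{-\ell}\le\delta/4$, inequality (15) holds with $\xi_t+\rho\xi'_{t,k'}$ in place of $\xi_t$ and with
$$Z'=\min\{1,\ \zeta+36\cdot2^{-d}+3\cdot2^{-d'}\},\qquad\mathbb EZ'^2=O\big((W+\rho F)/V\big).$$

Apply (6) to the realized team costs divided by $F$. These costs total at most $B+F$, so $\sum_tc_t\le2(B+F)+2FY_0^-$. Using $Z'\le1$ and (16), the first term of (15) contributes
$$O\Big(\rho F+\min\Big\{\sqrt{(W+\rho F)V},\ \frac{W+\rho F}\delta\Big\}\Big).$$
The calculation (17) applies to both $(k,d)$ and $(k',d')$. By (11) and Lemma 6(b), the second term contributes $O(H+W\Psi(\delta,V/W)+\rho F\Psi(\delta,B/F))$. By (2), all contributions are within the stated bound. ■

## 5 Lower Bounds

We return to known costs. The next theorem shows that $H$ and $W$ are the right parameters for each individual task structure.

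**Theorem 3.** Fix any task structure, any $K\le N/2$ and any number $V\ge\max_iH_i$. The following hold in both versions.

(a) There are costs and a budget for which every policy has
$$R_1=\Omega\big(\min\{V,H+\sqrt{WV}\}\big)$$
on some instance with independent workers and $\rho^*B\le V$.

(b) Suppose also that all options have the same weight $h_p$, and let $0<\delta\le1/40$. Then the same statement holds over instances whose gaps are all at least $\delta$, with
$$R_1=\Omega\big(\min\{V,H+W\Psi(\delta,V/W)\}\big).$$

In these instances, repeating the best team earns exactly $\rho^*B$ in expectation.

*Proof:* We describe one construction and use it twice.

*Construction.* Designate one option of each worker $i$, with weight $\tilde h_i$ and size $\tilde m_i$. Split the workers into $K-1$ *fillers*, one worker labeled $1$, and a set $\mathcal R$ of $N-K\ge N/2$ workers. Put $B=V$ and
$$\gamma_i=B/\lceil B/\tilde h_i\rceil\in[\tilde h_i/2,\tilde h_i].$$
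For a parameter $\sigma\in(0,1/2]$, let $\eta=\sigma\min_i\gamma_i/(2K)$.

- A filler has quality zero, and its designated option costs $\eta$.
- Any other worker $i$ has quality $\gamma_i/\tilde h_i$ times a Bernoulli$(\mu_i)$ variable. Its designated option costs $\gamma_i-(K-1)\eta$.
- Every undesignated option costs $B+4$. A team containing one is unaffordable and has ratio at most $1/4$.

Dividing the budget and all costs by $B+4$ puts the costs in $(0,1]$ without changing regrets or gaps. We calculate with the unscaled values.

In each instance below, one worker $*$ has $\mu_*\ge1/2$, and every other non-filler has $\mu_i\le\mu_*-\sigma$. Consider a team of designated options whose non-fillers form the set $I$, which is necessarily nonempty. Its cost is $\sum_{i\in I}\gamma_i-K(|I|-1)\eta$. In both versions its value is at most $\sum_{i\in I}\gamma_i\mu_i$, with equality if $|I|=1$. Therefore
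$$\mu_*c(S)-u(S)\ge\frac\sigma2\sum_{i\in I\setminus\{*\}}\gamma_i.\tag{20}$$
So $\rho^*=\mu_*\le1$. The best team has $I=\{*\}$, and its cost $\gamma_*$ divides $B$.

Let $T_i$ count the recruitments of non-filler $i$, and let $B_0$ be the unspent budget. Summing (20) for the true expected rewards gives
$$R_1\ge\frac\sigma2\,\mathbb EJ,\qquad J:=B_0+\sum_{i\ne*}\gamma_iT_i\ge B-\gamma_*T_*.\tag{21}$$
Each use of the construction has a base instance, with law $\mathbb P_0$, and one alternative $\mathbb P_i$ for each $i\in\mathcal R$. Let $R$ be the policy's largest regret among them.

*Step 1: the term $H$.* Designate options attaining $H_i$, and let $\mathcal R$ contain the workers with the largest $H_i$. Then $\sum_{i\in\mathcal R}\gamma_i\ge H/4$. Take $\sigma=1/2$. The base instance has $\mu_1=1/2$ and $\mu_i=0$ on $\mathcal R$. Alternative $i$ raises $\mu_i$ to $1$.

By (21) in the base instance, some $i\in\mathcal R$ has $\mathbb P_0(T_i\ge1)\le16R/H$. The two instances look identical until $i$ is recruited, so $\mathbb P_i(T_i=0)=\mathbb P_0(T_i=0)$. In alternative $i$, this event forces $J\ge B$. Hence $R\ge\frac V4(1-16R/H)$, which gives
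$$R\ge\min\{H/32,\ V/8\}.\tag{22}$$

*Step 2: the term $W$.* Designate options attaining $W_i$, and let $\mathcal R$ contain the workers with the largest $W_i$. Take $\sigma\le1/10$. The base instance has $\mu_1=1/2+\sigma$ and $\mu_i=1/2$ on $\mathcal R$. Alternative $i$ raises $\mu_i$ to $1/2+2\sigma$.

We have $\gamma_i\ge W_i\tilde m_i/2$ and $\sum_{i\in\mathcal R}W_i\ge W/2$. So (21) gives some $i\in\mathcal R$ with $\tilde m_i\mathbb E_0T_i\le8R/(\sigma W)$. Each sample of that worker has divergence $-\frac12\ln(1-16\sigma^2)\le10\sigma^2$ between the two instances. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le80y,\qquad y:=\sigma R/W.$$

Let $\mathcal A=\{\gamma_1T_1\ge B/2\}$. Then $J\ge B/2$ on $\mathcal A^c$ in the base instance, and on $\mathcal A$ in alternative $i$. The Bretagnolle–Huber inequality [4, Theorem 14.2] states that
$$\mathbb P_0(\mathcal A^c)+\mathbb P_i(\mathcal A)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}.$$
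Thus $2R\ge\frac{\sigma V}8e^{-80y}$. Since $e^{81y}\ge1+ye^{80y}$, we conclude that
$$R\ge\frac W{81\sigma}\ln\Big(1+\frac{\sigma^2V}{16W}\Big).\tag{23}$$

*Part (a).* If $V<W$, then $V<H$ and (22) suffices. Otherwise take $\sigma=\frac1{10}\sqrt{W/V}$ in (23), which gives $\Omega(\sqrt{WV})$. Use whichever construction gives the larger bound.

*Part (b).* Now all $\gamma_i$ are equal. A suboptimal team of designated options has $|I\setminus\{*\}|\ge|I|/2$, so by (20) its gap is at least $\sigma/4$. Other teams have gap at least $1/2$. The instances of Step 1 are therefore admissible, and they settle the case $V<W$.

For $V\ge W$, take $\sigma=\max\{4\delta,\frac1{10}\sqrt{W/V}\}$ in Step 2, and put $z=\delta\sqrt{V/W}$. If $z\le1/40$, then (23) is $\Omega(\sqrt{WV})$, which suffices by (2). Otherwise (23) equals $\frac W{324\delta}\ln(1+z^2)=\Omega(\frac W\delta\ln(1+z))$. Combining this with (22) completes the proof. ■

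The bounds of Theorem 1 increase with $V$ and decrease with $\delta$. So, with an exact oracle, one algorithm matches both parts of Theorem 3 up to absolute constants.

## 6 Related Work

The model and its unknown-cost extension are due to Gao et al. [1]. Sawwan and Wu [5] added task diversity and obtained a bound of the same asymptotic order. Perrault et al. [6] studied budgeted influence maximization by optimistically maximizing a reward-to-cost ratio. Our gaps and budget accounting follow that approach. Their $1-1/e$ greedy guarantee lets the set size vary, whereas here it must equal $K$. Bounds involving the square root of the optimal reward appear, with logarithmic factors, in bandits with knapsacks [7].

For rewards that depend on whole distributions, Chen et al. [8] introduced optimistic distribution functions and obtained regret $O(\sqrt{NKT\ln T})$. Hu and Ghuge [2] obtained $O(\sqrt{NT}\ln^{3/2}(2NT))$ for a broad class that includes best-of-$K$ selection. For that problem, where $M=L=1$ and costs are equal, Theorem 1 gives $O(\sqrt{NV})$ with $V\le T$. For rewards determined by means, Merlis and Mannor [9] and Liu et al. [10] showed that variance-aware confidence bounds reduce or remove the dependence on $K$. Our multiplicative bounds use the same principle. To our knowledge, no earlier work determines the regret in terms of the task structure.

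Several other ingredients are borrowed.

- Weakening the confidence level at fine scales, and paying for the best action's underestimation in expectation, come from the MOSS policy [11]. Ye et al. [12] adapted MOSS to additive semi-bandits, with a remaining factor $\ln K$.
- Index (3) combines linear time-uniform bounds, as in the stitching method of Howard et al. [13].
- Screening resembles exploration by optimal design [4, Chapters 21–22].
- Lemma 1 applies the pipage rounding of Ageev and Sviridenko [14]. Preserving a linear term while approximating a submodular one appears in [15].
- Theorem 3 uses the standard change-of-measure method [4].

## 7 Conclusion & Future Work

For known costs and any $\alpha$-oracle, we bounded the $\alpha$-regret of budgeted worker recruitment by $O(H+W\Psi(\delta,V/W))$, and achieved $\alpha=1-1/e$ in polynomial time. For $\alpha=1$, $K\le N/2$ and $V\ge\max_iH_i$, the gap-free form is optimal for every task structure under worst-case costs.

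We have not proved lower bounds for $\alpha<1$, for a prescribed cost vector, or for the cost-learning terms of Theorem 2. The range $K>N/2$ and the fairness constraints of [1] also remain open to a tight analysis.
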